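# How many time-scales does the undiscounted return need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic agents are usually scored on the undiscounted return over $H$ steps but trained on a discounted one. Dynamic programming removes the mismatch with $H$ value functions. TD($\Delta$) and related methods keep only a few value functions, or *heads*, at different time-scales. We determine how many heads are needed to optimize the undiscounted return to within $\varepsilon H$ in every Markov decision process. The answer is $\Theta(1/\varepsilon)$, whatever the horizon, the number of states or the mixing time. The upper bound is a linear program in which $K$ heads bootstrap from one another with weights of both signs. Its dual gives a mixture of $K$ stationary policies that loses at most $9H/K$, a quadratic improvement on the classical method of randomizing the horizon. The improvement needs both negative weights and a single decision maker. With nonnegative weights, $\Theta(1/\varepsilon^2)$ heads are needed. In two-player games, every deterministic algorithm needs $\Omega(1/\varepsilon^2)$ discounted solves. We also show that a doubling ladder of horizons handles all nonincreasing discount functions at once, with the optimal number of heads.

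## 1 Introduction

In many reinforcement learning (RL) tasks, the quantity of interest is the total reward in an episode of $H$ steps. Its optimal policy depends on the number of steps left, so the exact solution stores one value function per step. Discounting replaces them by one function and accepts a bias.

Romoff et al. (2019) start from this tension. Their method, TD($\Delta$), splits a value function into components with doubling horizons and lets each component bootstrap from the shorter ones. The components still sum to a discounted value, so the bias remains. This leaves a basic question. *Can a few value functions that bootstrap from one another remove the bias of discounting, and how many are required?*

We answer this question up to constant factors. For rewards in an interval of length one, and $K$ at most a small multiple of $H$, the best worst-case errors are as follows.

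| Setting | Error with $K$ heads | Upper bound | Lower bound |
|---|---|---|---|
| One optimal value per discount factor | $\Theta(H)$ | trivial | Theorem 4 |
| Nonnegative bootstrapping weights | $\Theta(H/\sqrt K)$ | classical | Theorem 4 |
| Weights of both signs | $\Theta(H/K)$ | Theorem 1 | Theorem 2 |
| Two-player games, any $K$ deterministic queries | $\Theta(H/\sqrt K)$ | classical | Theorem 5 |

The third row is our main result. Negative weights destroy monotonicity, on which the usual analysis of Bellman equations rests. We use convexity instead. A smooth positive average of the heads turns $K$ inequalities with signed weights into all $H$ ordinary Bellman inequalities, with no error. The horizon is therefore blurred only once, by $H/K$ steps. A scheme with nonnegative weights blurs it by this much at each of $K$ stages, and the errors add up to $H/\sqrt K$.

Our results concern planning and the number of heads. We report no experiments and claim no gain in sample complexity.

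## 2 Related work

Learning values at several time-scales goes back at least to Sutton (1995). Fedus et al. (2019) combine discount factors to obtain hyperbolic values, and Feinberg and Shwartz (1994) study optimal policies for such mixtures. De Asis et al. (2020) learn one value function per step to go. Guo et al. (2022) bound the bias of discounting with constants that depend on the dynamics. Li et al. (2021) and Zhang et al. (2022) compare stationary and finite-horizon policies up to factors that grow with the number of states.

The closest earlier result is horizon randomization (Carr, 1998; Bouchard et al., 2005), which is the resolvent formula of Crandall and Liggett (1971) in probabilistic form. It gives error $H/\sqrt K$. To our knowledge, this was the best bound for control that holds uniformly over all MDPs. Order barriers for monotone schemes are classical (Godunov, 1959), and Theorem 4 derives one from the extremal property of the Erlang law (Aldous and Shepp, 1987; O'Cinneide, 1991). Signed schemes are known to do better on *linear* problems (Brenner and Thomée, 1979), which here means evaluating a fixed stationary policy. The difficulty in control is the maximum over actions.

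We borrow several ideas. Krylov (2000) smooths solutions of Bellman equations using convexity. Fleischer and Skutella (2007) average flows over time, with a number of layers that depends on the size of the network. Derman and Strauch (1966) turn occupancies into Markov policies. Expansions in time appear in linear programs for control (Lasserre et al., 2008; Bampou and Kuhn, 2012). Our contribution is an exact reduction to $K$ Bellman inequalities with the optimal dimension-free rate, together with the lower bounds.

## 3 Background and notation

Consider a finite, time-homogeneous Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r)$. We take $r\in[-1,0]$. Rewards in $[0,1]$ are covered by subtracting one, which shifts every $h$-step return by $h$. The Bellman operator is
$$(Tv)(s)=\max_a\Big\{r(s,a)+\sum_{s'}P(s'\mid s,a)\,v(s')\Big\}.$$
It is monotone and convex, and it commutes with adding constants. The optimal $h$-step value is $V_h=T^h0$, and $0\le V_h-V_{h+1}\le1$. We write $R_h^\pi$ for the expected $h$-step return of a policy $\pi$, and call $V_h-R_h^\pi$ its *loss*.

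A *$K$-head policy* consists of $K$ stationary randomized policies and a gate. At each step the gate picks a head, using the time, the history and private randomness in any way. The action is then drawn from that head.

The classical baseline is a cascade of $K\le H$ discounted problems:
$$v_k=T\big(\gamma v_k+(1-\gamma)v_{k-1}\big),\qquad v_0=0,\qquad \gamma=1-K/H. \tag{1}$$
Here $v_K$ is the optimal value when the episode lasts $\tau$ steps, where $\tau$ is a sum of $K$ independent geometric stages that the agent observes. We have $\mathbb E\tau=H$ and $\operatorname{Var}\tau\le H^2/K$. The returns over $\tau$ and $H$ steps differ by at most $|\tau-H|$. So both the value error and the loss of the greedy policy are at most $H/\sqrt K$. The value bound also holds in two-player games.

## 4 The $K$-head program

### 4.1 Separating the value function

Let $K=2n+1$ with $3\le K\le 2H$, and put $N=2H$. We view the number of steps to go as a point of the cycle $\mathbb Z_N$, and write $|u|$ for the cyclic distance from $u$ to $0$. We represent the value by a real trigonometric polynomial
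$$W(t,s)=\sum_{z=-n}^{n}\gamma_z^{\,t}\,W_z(s),\qquad \gamma_z^{\,t}:=e^{2\pi\mathrm i zt/N}.$$
The component $W_z$ varies on the time-scale $N/|z|$, and $\gamma_z$ acts as a complex discount factor.

The heads are the samples $v_j=W(t_j,\cdot)$ at $t_j=jN/K$, for $0\le j<K$. They determine $W$, and
$$W(t_j+1,\cdot)=\sum_l C_{jl}v_l,\qquad C_{jl}=\frac1K\sum_{z=-n}^n\gamma_z^{\,t_j+1-t_l}.$$
The rows of $C$ sum to one, but its entries can be negative.

We read values out with the Fejér–Korovkin kernel
$$k(t)=\frac1N\Big|\sum_{z=0}^n b_z\gamma_z^{\,t}\Big|^2,\qquad b_z=\sqrt{\tfrac2{n+2}}\,\sin\tfrac{\pi(z+1)}{n+2}.$$
Put $\beta_j(t)=\frac NK k(t-t_j)$ and $U(t,s)=\sum_j\beta_j(t)v_j(s)$. For a function $f$ on $\mathbb Z_N$, write $(k*f)(t)=\sum_{u\in\mathbb Z_N}k(t-u)f(u)$. Then $\kappa=k*k$ is a probability law on $\mathbb Z_N$.

### 4.2 The program and its policy

Let $\mu$ be a distribution over pairs $(h,s)$ of an episode length $1\le h\le H$ and a start state. The program is
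$$\min_{v_0,\dots,v_{K-1}}\ \sum_{h,s}\mu(h,s)\,U(h,s)\quad\text{subject to}\quad Tv_j\le\sum_lC_{jl}v_l\ \ \forall j,\qquad U(0,\cdot)\ge0. \tag{2}$$
This is a linear program with $K|\mathcal S|$ variables and $K|\mathcal S||\mathcal A|+|\mathcal S|$ constraints. Its dual variables for the Bellman constraints form a table $y_j(s,a)\ge0$, which defines a policy.

**Algorithm 1** (the policy of a table $y$)

1. Let head $j$ be $\pi_j(a\mid s)\propto y_j(s,a)$.
2. At the start of an episode of length $h$, draw $\xi\sim\kappa$ and set $u\leftarrow h+\xi \pmod N$.
3. In state $s$, draw $j$ with probability proportional to $\beta_j(u-1)\sum_a y_j(s,a)$.
4. Play $a\sim\pi_j(\cdot\mid s)$, set $u\leftarrow u-1$, and return to step 3.

When all the weights in a draw vanish, a fixed default is used. At an optimum of (2), complementary slackness shows that $y_j$ is supported on actions that are greedy for $v_j$.

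## 5 Analysis

We first show that (2) has the best possible rate. We then extend it to other discount functions and identify what the improvement over (1) depends on. All proofs are in the Appendix.

### 5.1 The optimal number of heads

**Theorem 1.** *Let $K$ be odd with $3\le K\le2H$. The following hold in every MDP.*

*(a) Every feasible point of (2) satisfies $U(h,\cdot)\ge V_h$ for all $h\le H$. Some feasible point also satisfies $U(h,\cdot)\le V_h+9H/K$ for all $h\le H$.*

*(b) For an optimal dual table, Algorithm 1 has loss at most $9H/K$ on average over $\mu$. The table can be chosen with at most $K|\mathcal S|$ nonzero entries.*

*(c) There is a single table for which Algorithm 1 has loss at most $9H/K$ from every state and for every $h\le H$.*

A policy that is within $\varepsilon H$ of optimal can therefore be described by $O(|\mathcal S|/\varepsilon)$ numbers. No choice of heads or gate improves the rate.

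**Theorem 2.** *If $H\ge4K$, there is an MDP with a start state from which every $K$-head policy has $H$-step loss at least $H/(16K)$.*

### 5.2 Doubling horizons

TD($\Delta$) doubles the horizon from one component to the next. Placing $K$ heads on each rung of such a ladder reproduces any behavior at all horizons simultaneously.

**Theorem 3.** *Fix a start distribution, a policy $\pi$, and an odd $K$ with $3\le K\le H$. There is a policy $\pi'$ with $K(1+\lceil\log_2(H/K)\rceil)$ heads such that*
$$|R_h^{\pi'}-R_h^{\pi}|\le 27h/K\qquad\text{for all }h\le H\text{ and all reward functions}.$$
*Conversely, for $\varepsilon\le1/8$, there are an MDP and a policy $\pi$ for which this guarantee with error $\varepsilon h$ requires $\lfloor\log(1+8\varepsilon H)/\log(1+8\varepsilon)\rfloor$ heads.*

So $\Theta(\varepsilon^{-1}\log(\varepsilon H))$ heads are necessary and sufficient when $\varepsilon H$ is large.

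Let $d$ be any nonincreasing discount function that vanishes from step $H$ on, such as a truncated hyperbolic one. The $d$-discounted return equals $\sum_h(d(h-1)-d(h))R_h$. The values of $\pi$ and $\pi'$ thus differ by at most $\frac{27}K\sum_td(t)$, for every such $d$.

### 5.3 Negative weights are necessary

A *nonnegative system* is a set of equations $v_j=T(\sum_lB_{jl}v_l)$, where $B$ has nonnegative entries, row sums at most one and spectral radius below one. Its *order* is the largest number of heads reachable from one head through nonzero entries of $B$, counting that head. The cascade (1) has order $K$. Any collection of optimal discounted value functions has order one, however many discount factors it contains.

**Theorem 4.** *Let $H$ be even and $K\le H/300$. There is an MDP with two actions at its start state, and no other choices, such that for every nonnegative system of order at most $K$:*

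- *every head strictly prefers the action whose $H$-step loss is $H/(32\sqrt K)$;*
- *deleting the other action changes no head at any state.*

By the second point, no read-out of the heads can repair the error. The case $K=1$ covers the discounted optimum that TD($\Delta$) aims for.

### 5.4 Convexity is necessary

Consider games in which, at each step, a minimizer moves and then a maximizer replies. The two moves determine a reward in $[-1,0]$ and a transition. The Bellman operator is monotone but need not be convex.

**Theorem 5.** *Let $1\le K\le H/4$. There are a Markov reward chain with operator $T_0$ and a state $s$ with the following property. For any vectors $v_1,\dots,v_K$, there is a finite game on the same states whose operator $T$ satisfies*
$$Tv_j=T_0v_j\ \ \text{for all }j,\qquad\text{but}\qquad (T^H0)(s)\ge(T_0^H0)(s)+\frac{H}{200\sqrt K}.$$

In an MDP, Theorem 1(a) says that $K$ backups certify an upper bound that is tight to $9H/K$. In games, no $K$ backups can do this.

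Theorem 5 also limits adaptive algorithms. Allow queries that choose $\gamma\in[0,1)$ and a vector $f$, and receive the solution of $v=T(\gamma v+f)$. Each answer is verified by evaluating $T$ at a single point. Run a deterministic algorithm with $K$ queries on $T_0$, and apply the theorem to those $K$ points. The game gives the same answers, so the algorithm errs by at least $H/(400\sqrt K)$ on one of the two models. The Crandall–Liggett cascade (1) is therefore optimal for games, up to a constant, among all deterministic algorithms built from such discounted solves.

## 6 Discussion

We have determined the number of heads needed to remove the bias of discounting. We close with two consequences and the limits of the result.

**Approximate heads:** If the Bellman constraints in (2) are violated by at most $\eta$, the proof of Theorem 1(a) gives $U(h,\cdot)\ge V_h-h\eta$. The signed weights do not amplify such errors.

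**Function approximation:** The feasible point in Theorem 1(a) is built from averages of the $V_h$ and a constant. If these lie in a known $d$-dimensional space, $Kd$ parameters suffice for that guarantee.

**Limitations:** Program (2) solves for all heads jointly, and we do not show that it is faster than (1). Theorem 1(c) uses a fixed-point theorem and gives no algorithm. It remains open whether $O(1/\varepsilon)$ *sequential* discounted solves suffice in MDPs, and whether a temporal-difference rule can learn the signed system efficiently.

**Conclusion:** Separating a value function across time-scales can recover the undiscounted objective with a number of heads that does not grow with the horizon. The best number is $\Theta(1/\varepsilon)$, and reaching it requires heads that bootstrap with negative weights.

## A Proofs

### A.1 The kernel

Let $f$ and $g$ be $N$-periodic trigonometric polynomials of degree at most $n$. Their product has degree at most $2n<K\le N$, so
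$$\sum_{u\in\mathbb Z_N}f(u)g(u)=\frac NK\sum_jf(t_j)g(t_j), \tag{3}$$
because both sides equal $N$ times the constant term of $fg$.

The kernel $k$ is even and nonnegative, and has degree $n$. Its coefficients satisfy $\sum b_z^2=1$ and $\sum b_zb_{z+1}=\cos\frac\pi{n+2}$. For every real $t$, both $k(t-\cdot)$ on $\mathbb Z_N$ and $(\beta_j(t))_j$ are therefore probability vectors. For integers $t$ and $u$, equation (3) gives
$$U(t)=(k*W)(t),\qquad U(t+1)=\sum_j\beta_j(t)W(t_j+1),\qquad \kappa(t-u)=\sum_j\beta_j(u)k(t-t_j). \tag{4}$$

Let $\sigma=\mathbb E|\xi|$ for $\xi\sim\kappa$, and let $\varphi=2\pi\xi/N\in[-\pi,\pi]$. Since $\xi$ is a sum of two independent draws from $k$, we have $\mathbb E\cos\varphi=\cos^2\frac\pi{n+2}$. Also $|\xi|=H|\varphi|/\pi\le H|\sin(\varphi/2)|$. By Cauchy–Schwarz,
$$2\sigma\le\sqrt2\,H\sin\frac{\pi}{n+2}\le\frac{2\sqrt2\,\pi H}{K+3}<\frac{9H}K. \tag{5}$$

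### A.2 From tables to policies and back

For a table $y\ge0$, put $x(u,s,a)=\sum_jk(u-1-t_j)\,y_j(s,a)$. Then $\sum_ux(u,s,a)=\sum_jy_j(s,a)$, and Algorithm 1 plays $a$ at $(u,s)$ with probability proportional to $x(u,s,a)$.

We call $y$ *balanced* for $\mu$ if there is $q\ge0$ such that, for all $u\in\mathbb Z_N$ and all $s$,
$$\sum_h\mu(h,s)\kappa(u-h)+\sum_{s',a}x(u+1,s',a)P(s\mid s',a)=\sum_ax(u,s,a)+q(s)\kappa(u). \tag{6}$$
Summing (6) shows that $q$ is a probability vector.

**Lemma 1.** *Let $y$ be balanced, and run Algorithm 1 indefinitely from $(h,s)\sim\mu$. There is a randomized stopping time $\tau$ such that:*

1. *the expected number of plays of $(u,s,a)$ before $\tau$ is at most $x(u,s,a)$;*
2. *$\tau$ is almost surely finite, and $(u_\tau,s_\tau)$ has law $\kappa\otimes q$;*
3. *$\mathbb E(h-\tau)^+\le2\sigma$;*
4. *the expected $h$-step return is at least $\sum_{j,s,a}y_j(s,a)r(s,a)-2\sigma$.*

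*Proof.* Let $\nu(u,s)$ be the right side of (6). On arrival at $(u,s)$, stop with probability $q(s)\kappa(u)/\nu(u,s)$. The probability of continuing and playing $a$ is then $x(u,s,a)/\nu(u,s)$.

By (6) and induction on $M$, the expected number of arrivals at $(u,s)$ at times $t\le\min(M,\tau)$ is at most $\nu(u,s)$. In particular, pairs with $\nu=0$ are not reached. This proves item 1 and shows that $\tau$ is finite. The probability of stopping at $(u,s)$ is at most $\kappa(u)q(s)$. Both quantities sum to one, so they are equal, which is item 2.

We have $u_\tau=h+\xi-\tau$ modulo $N$. If $\tau<h$, then $1\le h-\tau\le N/2$, so
$$h-\tau=|u_\tau-\xi|\le|u_\tau|+|\xi|.$$
Both $u_\tau$ and $\xi$ have law $\kappa$, which proves item 3.

Since $r\in[-1,0]$, we have $\sum_{t<h}r_t\ge\sum_{t<\tau}r_t-(h-\tau)^+$. Item 4 follows from items 1 and 3, because $r\le0$. ∎

**Lemma 2.** *Run any policy for $h$ steps from $(h,s)\sim\mu$, where the policy may depend on $(h,s)$. Let $o(m,s,a)$ be the probability that it plays $(s,a)$ with $m$ steps to go, and set $o(m,\cdot,\cdot)=0$ for $m\in\mathbb Z_N\setminus\{1,\dots,H\}$. Then*
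$$y_j=\sum_m\beta_j(m-1)\,o(m,\cdot,\cdot)$$
*is balanced, with $q$ equal to the law of the final state. Moreover $x=\kappa*o$ and $\sum_jy_j=\sum_mo(m,\cdot,\cdot)$.*

*Proof.* The last identity in (4) gives $x=\kappa*o$. Extend $\mu$ by zero to $\mathbb Z_N$. For every $m\in\mathbb Z_N$,
$$\mu(m,s)+\sum_{s',a}o(m+1,s',a)P(s\mid s',a)=\sum_ao(m,s,a)+q(s)\mathbf 1\{m=0\}.$$
Convolving with $\kappa$ gives (6). The final claim holds because $\sum_j\beta_j=1$. ∎

### A.3 The upper bound: Theorem 1

**(a)** At a feasible point, convexity and (4) give, for every integer $t$,
$$TU(t)\le\sum_j\beta_j(t)Tv_j\le\sum_j\beta_j(t)W(t_j+1)=U(t+1).$$
Since $U(0)\ge0$ and $T$ is monotone, $U(h)\ge V_h$.

For the second claim, define $F(u)=V_{|u|}$ on $\mathbb Z_N$. This function is 1-Lipschitz in $u$. Since $V_h$ is nonincreasing in $h$ and $|u+1|\le|u|+1$, it satisfies $TF(u)\le F(u+1)$.

Take $W=k*F+\sigma$, which has degree at most $n$. By convexity,
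$$TW(t_j)\le\sum_uk(t_j-u)\,TF(u)+\sigma\le\sum_uk(t_j-u)F(u+1)+\sigma=W(t_j+1).$$
Also $U=\kappa*F+\sigma$, so $F\le U\le F+2\sigma$. Hence $U(0)\ge0$, the point is feasible, and (5) gives the bound.

**(b)** By (a), the program is feasible and its optimum is at least $\sum\mu(h,s)V_h(s)$. Let $(y,q)$ be an optimal dual solution, where $q$ is the multiplier of $U(0)\ge0$. The optimum equals $\sum y_j(s,a)r(s,a)$.

Dual feasibility says that, for every $W$ of degree at most $n$,
$$\sum_{h,s}\mu(h,s)U(h,s)+\sum_{j,s,a,s'}y_j(s,a)P(s'\mid s,a)W(t_j,s')=\sum_{j,s,a}y_j(s,a)W(t_j+1,s)+\sum_sq(s)U(0,s).$$
Take $W$ equal to $k(t-u)$ at one state and zero at the others. Then $U=\kappa(t-u)$ at that state, and the identity becomes (6). So $y$ is balanced, and Lemma 1 bounds the average loss by $2\sigma$.

The dual has $K|\mathcal S|$ equality constraints, so a basic optimal solution has at most that many nonzero entries.

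**(c)** Fix an optimal policy for each of the $M=H|\mathcal S|$ pairs $(h,s)$. Lemma 2 gives a balanced table $y(\mu)$ that is linear in $\mu$. Let $\ell_\mu(h,s)\in[0,H]$ be the loss of its policy from $(h,s)$. By Lemmas 1 and 2, $\sum\mu\,\ell_\mu\le2\sigma$.

On strictly positive $\mu$, the zero pattern of $y(\mu)$ is constant, so $\ell_\mu$ is continuous there. For $\lambda>0$, the map $\mu\mapsto e^{\lambda\ell_\mu}/\sum e^{\lambda\ell_\mu}$ sends the compact convex set of distributions with $\mu\ge e^{-\lambda H}/M$ into itself. By Brouwer's theorem it has a fixed point. At that point,
$$\max\ell_\mu\le\frac1\lambda\log\sum e^{\lambda\ell_\mu}=\sum\mu\,\ell_\mu-\frac1\lambda\sum\mu\log\mu\le2\sigma+\frac{\log M}\lambda.$$
Inequality (5) is strict, so a large $\lambda$ finishes the proof. ∎

### A.4 The matching lower bound: Theorem 2

Let $w=\lfloor(H-1)/(2K)\rfloor\ge H/(4K)$. From the start state, the process enters one of $2K$ zero-reward paths uniformly at random. Path $l$ reaches a common hub with $lw$ steps to go.

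The hub is the only state with a choice. For $1\le l\le 2K$, action $l$ starts a deterministic path whose first $m$ rewards sum to
$$-\tfrac m2+\tfrac12\,(w-|m-lw|)^+.$$
Each reward lies in $\{-1,-\frac12,0\}$. With $lw$ steps to go, action $l$ earns $w/2$ more than every other action.

Whatever the gate does, the probability of playing the right action is at most
$$\frac1{2K}\sum_l\max_j\pi_j(l\mid\text{hub})\le\frac1{2K}\sum_j\sum_l\pi_j(l\mid\text{hub})=\frac12.$$
The loss is therefore at least $w/4\ge H/(16K)$. ∎

### A.5 The doubling ladder: Theorem 3

**Construction.** At each step $t<K$, use one head that plays the conditional law of $a_t$ given $s_t$ under $\pi$. This reproduces the state–action marginals of $\pi$ exactly.

Let $L_z=2^zK$ for $0\le z<\lceil\log_2(H/K)\rceil$. Apply Lemma 2, with horizon $L_z$, to the steps of $\pi$ in $[L_z,2L_z)$. This gives a table for rung $z$, whose kernel satisfies $2\sigma_z\le9L_z/K$.

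The policy $\pi'$ runs rung $z$ for the time $\tau_z$ of Lemma 1 and then starts the next rung. The last rung continues indefinitely. By item 2 of Lemma 1, rung $z$ starts from the law that $s_{L_z}$ has under $\pi$. Nothing in this construction depends on $r$.

Rung $z$ starts at time $\theta_z=K+\sum_{l<z}\tau_l$, while $L_z=K+\sum_{l<z}L_l$. Item 3 therefore gives $\mathbb E(L_z-\theta_z)^+\le9L_z/K$.

**Error.** Call $-r\in[0,1]$ the cost. Fix $h=L_z+m$ with $1\le m\le L_z$. The first $h$ steps of $\pi'$ are covered by three groups.

- *Steps before $\theta_z$.* By item 1, their expected cost is at most that of the first $L_z$ steps of $\pi$.
- *The first $\min(m,\tau_z)$ steps of rung $z$.* All but at most $|\xi|$ of their counters lie in $I=\{L_z-m+1,\dots,L_z\}$. Shifting $I$ by $\xi$ adds at most $|\xi|$ points, each of $o$-mass at most one. Since $x=\kappa*o$, item 1 bounds their expected cost by that of the corresponding $m$ steps of $\pi$, plus $2\sigma_z$.
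- *Remaining steps.* There are at most $(L_z-\theta_z)^++(L_z-\tau_z)^+$ of them, which has expectation at most $9L_z/K+2\sigma_z$.

Adding these gives $R_h^{\pi'}\ge R_h^\pi-27h/K$. Applying this to the reward $-1-r$ gives the reverse inequality.

**Converse.** Take an MDP with one state. Put $h_0=0$ and $h_{l+1}=h_l+w_l$, where $w_l=1+\lfloor8\varepsilon h_l\rfloor$. Let $\pi$ play action $l$ during $[h_l,h_{l+1})$. Since $\varepsilon\le1/8$, we have $w_l>4\varepsilon h_{l+1}$.

Suppose $h_{l+1}\le H$, and apply the guarantee at $h_l$ and $h_{l+1}$ with the reward $-\mathbf 1\{a\ne l\}$. In expectation, $\pi'$ must play $l$ at least $w_l-2\varepsilon h_{l+1}>w_l/2$ times during this interval. So some head gives action $l$ probability above $1/2$, and different intervals need different heads.

Finally, $1+8\varepsilon h_{l+1}\le(1+8\varepsilon)(1+8\varepsilon h_l)$. Hence $h_J\le H$ whenever $(1+8\varepsilon)^J\le1+8\varepsilon H$, which gives the stated count. ∎

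### A.6 Nonnegative systems: Theorem 4

We use the following theorem of O'Cinneide (1991). Let $X$ be the absorption time of a continuous-time Markov chain with at most $K$ transient states. Let $Y$ be Erlang with $K$ phases and the same mean. Then $\mathbb Ef(X)\ge\mathbb Ef(Y)$ for every convex $f$.

Put $h=H/2$ and $\Delta=h/(8\sqrt K)$.

**Claim.** *The absorption time $\tau'$ of any discrete-time chain with at most $K$ transient states satisfies $\mathbb E|\tau'-h|>\Delta$.*

Suppose not. Then $m=\mathbb E\tau'$ lies in $[7h/8,9h/8]$. Let $X$ be a sum of $\tau'$ independent unit exponentials. It is a continuous-time absorption time with mean $m$, and $\mathbb E|X-\tau'|\le\sqrt m$.

By Stirling's inequality, the density of $Y$ is at most $\sqrt K/m$. Hence $\mathbb E|Y-h|\ge m/(4\sqrt K)$, and
$$\frac{7h}{32\sqrt K}\le\mathbb E|X-h|\le\frac{4h}{32\sqrt K}+\sqrt{9h/8}.$$
This forces $K\ge H/256$, a contradiction that proves the claim.

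**The MDP.** Write the rewards as $r=(\rho-1)/2$ with $\rho\in[-1,1]$. The good action gives $\rho=0$ forever. The bad action gives
$$\rho_t=1-\Delta/h\ \ (t<h),\qquad \rho_t=-1\ \ (h\le t<H),\qquad \rho_t=1\ \ (t\ge H).$$
Its $H$-step loss is $\Delta/2=H/(32\sqrt K)$.

Fix a head $j$. Let $\tau$ be the absorption time of the chain $B$ started at $j$, and put $p(t)=\Pr(\tau>t)$. Unrolling the system shows that head $j$ values the bad action above the good one by $\frac12\sum_tp(t)\rho_t$.

If $p(h)=0$, this quantity is positive. Otherwise, let $\tau'$ have the law of $\tau-h$ given $\tau>h$. The claim applies to $\tau'$, and since $p$ is nonincreasing,
$$\sum_tp(t)\rho_t\ge p(h)\big[h-\Delta-\mathbb E\min(\tau',h)+\mathbb E(\tau'-h)^+\big]=p(h)\big[\mathbb E|\tau'-h|-\Delta\big]>0.$$
Every head thus prefers the bad action, and deleting the good action changes no head. ∎

### A.7 Games: Theorem 5

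We use rewards $\rho\in[-2,2]$ and prove a gap of $H/(48\sqrt K)$. The theorem follows by applying this to the vectors $4v_j$ and rescaling the rewards to $(\rho-2)/4$.

**The two models.** The states are $x\in\{-2H,\dots,2H\}$. The chain moves from $x$ to $\min(x+1,2H)$. Its reward $\rho_0(x)$ is $-1$ for $x<0$ and $+1$ otherwise. Thus $(T_0^h0)(x)=|x+h|-|x|$.

In the game, the minimizer at $x$ picks an index $j$. The maximizer then picks any reward $\rho\in[-2,2]$ and next-state law $p$ satisfying
$$\rho+p\cdot v_j\le(T_0v_j)(x).$$
These choices form a polytope, and restricting to its vertices gives a finite game with the same operator. The chain's move is always allowed, so $T\ge T_0$. Choosing $j$ shows that $Tv_j\le T_0v_j$. Hence $Tv_j=T_0v_j$.

Let $U_h=T^h0$. Suppose that the gap $U_H(-H)-(T_0^H0)(-H)$ is less than some $E<H/48$. It suffices to show that $E\ge H/\sqrt{384K}$.

**A slowly moving contact point.** Define a convex function $\psi$ by $\psi(0)=0$ and by letting $\psi'(c)$ be $c/(8E)$ clipped to $[-\frac12,\frac12]$. Put
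$$\phi_h(x)=\psi(x+h)-|x|,\qquad G_h=U_h-\phi_h.$$
Since $T\ge T_0$, we have $G_h(x)\ge|x+h|/2$. For $x<2H$ we have $\phi_{h+1}(x)=\rho_0(x)+\phi_h(x+1)$, and so $G_{h+1}(x)\ge G_h(x+1)$.

Let $\eta=2E/H$ and $x_H=-H$, so that $G_H(x_H)<E$. We follow the perturbation idea of Ekeland (1974). For $h=H-1,\dots,0$, put $s_h=x_{h+1}+1$ and define
$$m_h=\min_x\{G_h(x)+\eta|x-s_h|\},\qquad g_h=G_{h+1}(x_{h+1})-m_h.$$
Let $x_h$ attain this minimum.

By induction, $g_h\ge0$ and $G_h(x_h)\le E$. Hence $|x_h+h|\le2E$ and $|s_h+h|\le2E$, so these states stay away from the boundary. Telescoping gives $\sum_h(g_h+\eta|x_h-s_h|)\le E$. With $\Lambda=\sum_h|x_h-s_h|$, it follows that
$$\#\{h:g_h>\eta\}+\Lambda\le H/2.$$

Consider the integer sequence $A_h=h-\sum_{l=1}^h|x_l-s_l|$. It starts at $0$, rises by at most one per step, and satisfies $A_{H-1}\ge H-1-\Lambda$. So it reaches a new maximum at no fewer than $H-\Lambda$ times, counting $h=0$.

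Since $s_h-s_{h-1}=s_h-x_h-1$, we have $s_{h'}-s_h\le-(A_{h'}-A_h)$ for $h<h'$. Thus $s_h$ strictly decreases along these times. Call such a time *good* if also $g_h\le\eta$. There are at least $H/2$ good times.

The definitions give
$$U_h(x)\ge m_h+\phi_h(x)-\eta|x-s_h|\ \ \text{for all }x,\qquad U_{h+1}(x_{h+1})=g_h+m_h+\rho_0(x_{h+1})+\phi_h(s_h). \tag{7}$$

**An index cannot be reused at distant good times.** Let $j_h$ be an optimal choice of the minimizer at $x_{h+1}$ with $h+1$ steps to go. Suppose $j_h=j_{h'}=j$ for two good times $h<h'$. Put
$$s=s_h,\qquad s'=s_{h'},\qquad \ell=s-s'\ge1,\qquad d=h'-h,$$
$$D=\phi_h(s')-\phi_h(s),\qquad D'=\phi_{h'}(s)-\phi_{h'}(s').$$
Then $|D|$ and $|D'|$ are at most $3\ell/2$.

For $x\in[s',s]$ we have $x+h\le2E$ and $x+h'\ge-2E$. So the interval $[x+h,x+h']$ overlaps $[-4E,4E]$ in length at least $\min(d,2E)$. Therefore
$$D+D'=\int_{s'}^{s}\big[\psi'(x+h')-\psi'(x+h)\big]\,dx\ge\frac{\ell\,\min(d,2E)}{8E}.$$

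Let $c=(D'-D)/2$ and $\theta=1/(2\ell)$, so that $|\theta c|\le3/4$.

Suppose first that $v_j(s)-v_j(s')\ge c$. At $x_{h+1}$, the maximizer is then allowed to take the reward $\rho_0(x_{h+1})+\theta c$, and to move to $s'$ with probability $\theta$ and to $s$ otherwise. By (7),
$$g_h\ge\theta(c+D-\eta\ell)=\theta\Big(\frac{D+D'}2-\eta\ell\Big).$$
Otherwise $v_j(s')-v_j(s)>-c$. The symmetric move at $x_{h'+1}$, with $-c$ in place of $c$, gives the same lower bound for $g_{h'}$.

Both times are good, so in either case
$$\eta\ge\frac{\min(d,2E)}{32E}-\frac\eta2,\qquad\text{that is,}\qquad\min(d,2E)\le\frac{96E^2}H.$$
Since $E<H/48$, the right side is less than $2E$. Hence $d\le96E^2/H$.

Each index is therefore used at no more than $1+96E^2/H$ good times, and $H/2\le K(1+96E^2/H)$. With $K\le H/4$, this gives $E^2\ge H^2/(384K)$. ∎
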